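# DIFFUSE SPECTRA PREVENT CANCELLATION: A REVERSE JENSEN INEQUALITY FOR KERNEL-RESIDUALIZED DISTANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The conditional independence test KREDIT has two apparently unrelated limitations. Its Gaussian calibration needs a diffuse spectrum, and its target can vanish when conditional dependence cancels across conditioning values. We show that the first requirement removes the second obstacle. Our main tool is a dimension-free reverse Jensen inequality, which bounds the mean conditional distance covariance by the KREDIT target, the leading eigenvalues, and the complexity of the conditioning variable. For high-dimensional vectors with concentrated distances, it determines the worst possible loss from cancellation. In dimension $d$, the smallest target compatible with pointwise dependence $\gamma$ has order $\gamma^2/(Kd)$ for $K$ strata, and order $\gamma^{2+r/(2s)}/d$ for $s$-Hölder conditioning on $r$ variables. Consequently, KREDIT with accurate fitted means detects every fixed level of pointwise dependence when $d\to\infty$ and $d=o(n)$, without conditioning weights. We also prove that $K$ strata can conceal $K-1$ independent dependence-carrying blocks, and never $K$.

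## 1 INTRODUCTION

Many tests of $X\perp\!\!\!\perp Y\mid Z$ average a conditional covariance over $Z$ and then measure its size. KREDIT (Anonymous, 2027) does so with distance features. Dependence of one sign in one stratum can then offset the opposite sign in another. For this reason, the power guarantees for KREDIT assume a nonzero integrated target, and its authors propose conditioning weights as a possible remedy.

Separately, the normal limit of KREDIT requires that no eigenvalue of its pair kernel dominate. This suggests a question: *can cancellation occur at all when the spectrum is diffuse?* A linear calculation suggests that it can. In high dimensions, distance covariance is driven to first order by the cross-covariance matrix (Zhu et al., 2020), and reversing that matrix between two equally likely strata makes its average zero. We prove that a second-order signal must survive, whatever the higher moments are, and we find its worst-case order.

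### 1.1 MAJOR CONTRIBUTIONS

*First, we reverse Jensen's inequality.* Theorem 1 bounds the pointwise target in terms of the integrated one, with explicit constants. It assumes only bounded conditional second moments.

*Second, we determine the price of cancellation.* Theorem 2 gives matching upper and lower bounds on the smallest target in high dimensions, for discrete and continuous conditioning.

*Third, we remove the nonzero-target hypothesis from the power theory.* Theorem 3 proves that the unmodified statistic diverges under pointwise alternatives when $n/d\to\infty$. This sample-size condition is sharp.

*Fourth, we count what can cancel exactly.* Theorem 4 gives the optimal bound $K-1$, without spectral or signal-strength conditions.

### 1.2 Related works

The vanishing of all averaged conditional covariances is the weak conditional independence of Daudin (1980). It is the population property examined by the generalised kernel covariance measure (Bergen et al., 2026), which extends the test of Shah & Peters (2020). The established remedies for cancellation change the target. One can add $Z$ to the features (Fukumizu et al., 2007; Zhang et al., 2011), introduce weights (Scheidegger et al., 2022), or measure dependence at each conditioning value (Wang et al., 2015). He et al. (2025) show in a sign-changing example that the conditioning kernel is decisive for power, and that selecting it can inflate size. We know of no earlier bound that recovers the pointwise distance measure from the unweighted one.

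Three ingredients of our proofs have precedents. Detecting latent heterogeneity through an excess second moment is the idea behind overdispersion tests (Chesher, 1984). Expansions of high-dimensional distances appear in Zhu et al. (2020) and Gao et al. (2021). Tensor uniqueness theorems were applied to latent-class models by Allman et al. (2009); we use the splitting theorem of Lovitz & Petrov (2023).

Table 1: Treatments of cancellation.

| Literature | Treatment |
|---|---|
| Bergen et al. (2026); Anonymous (2027) | Use an integrated target, which must be nonzero for consistency. |
| Zhang et al. (2011); Scheidegger et al. (2022) | Introduce a kernel or weights on $Z$. |
| Wang et al. (2015) | Estimate dependence locally in $Z$. |
| This paper | Keep the integrated target and bound it sharply from below. |

Section 2 defines the targets, Section 3 states the results, and Section 4 constructs extremal laws. Section 5 concludes. Assumptions and proofs are in Appendices A–C.

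## 2 Problem formulation

### 2.1 Integrated and pointwise targets

Let $(X,Y,Z)$ have law $P$, with $X\in\mathbb R^p$ and $Y\in\mathbb R^q$. Primes denote independent copies. The distance kernel and its feature map are
$$k_X(x,x')=\tfrac12\{\|x\|+\|x'\|-\|x-x'\|\}=\langle\phi_X(x),\phi_X(x')\rangle .$$
Set $m_X(z)=\mathbb E[\phi_X(X)\mid Z=z]$, $r_X=\phi_X(X)-m_X(Z)$, and $d_X=-2\langle r_X,r_X'\rangle$, with the same notation for $Y$. The pair kernel is $H=d_Xd_Y$. With $G_z=\mathbb E[r_X\otimes r_Y\mid Z=z]$, define
$$\theta=\mathbb EH=4\|\mathbb EG_Z\|^2,\qquad \Theta=4\,\mathbb E\|G_Z\|^2. \tag{1}$$
Tensors are identified with operators. Their unsubscripted norm is the Hilbert–Schmidt norm.

Here $\theta$ is the KREDIT target, and $\Theta$ is the mean of the squared conditional distance covariance of Wang et al. (2015). Thus $\Theta=0$ exactly under conditional independence. Jensen's inequality gives $\theta\le\Theta$.

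Let $Q$ be the law with the same $(X,Z)$ and $(Y,Z)$ marginals as $P$ under which $X\perp\!\!\!\perp Y\mid Z$. For $w=\phi_X(X)\otimes\phi_Y(Y)$, we have
$$\mathbb EG_Z=\mathbb E_Pw-\mathbb E_Qw. \tag{2}$$

### 2.2 Spectrum, conditioning complexity, and the statistic

Write $\Sigma_X(z)=\mathbb E[r_X\otimes r_X\mid Z=z]$, and similarly $\Sigma_Y(z)$. The quantity
$$\Lambda=4\,\mathbb E\big[\|\Sigma_X(Z)\|_{\rm op}\|\Sigma_Y(Z)\|_{\rm op}\big] \tag{3}$$
is the mean leading eigenvalue of the within-stratum pair kernel under $Q$. It depends only on the conditional marginals.

Let $R_X^2$ and $R_Y^2$ bound the conditional second moments of $\|X\|$ and $\|Y\|$, and put $R=\sqrt{R_XR_Y}$. For a Hilbert-valued function $v$, let $\operatorname{tail}_K(v)$ be the minimum of $\mathbb E\operatorname{dist}^2(v(Z),\mathcal V)$ over subspaces $\mathcal V$ of dimension at most $K$. This equals the sum of all but the $K$ largest eigenvalues of $\mathbb E[v(Z)\otimes v(Z)]$. Define
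$$\eta_K=\operatorname{tail}_K(G),\qquad \varepsilon_J=\frac{\operatorname{tail}_J(m_X)}{R_X}+\frac{\operatorname{tail}_J(m_Y)}{R_Y}. \tag{4}$$
If $Z$ takes at most $K$ values, then $\eta_K=\varepsilon_K=0$.

KREDIT replaces $m_X,m_Y$ by fits $\widehat m_X,\widehat m_Y$ from an independent training sample of size $m$. With $\widehat H$ the resulting pair kernel, its statistic on $n$ evaluation observations is
$$T_n=\sum_{i<j}\widehat H_{ij}\Big/\Big(\sum_{i<j}\widehat H_{ij}^2\Big)^{1/2}. \tag{5}$$

## 3 THEORY

### 3.1 A reverse Jensen inequality

**Theorem 1** (Reverse Jensen inequality)**.** *Under Assumption 1, for all dimensions and all integers $J,K\ge1$,*
$$\Theta\le(5K+2J)\Lambda+8\eta_K+4R\sqrt K\big(\sqrt\theta+2\sqrt{\Lambda\varepsilon_J}\big). \tag{6}$$
*In particular, if $Z$ takes at most $K$ values, then*
$$\theta\le\Theta\le7K\Lambda+4R\sqrt{K\theta}. \tag{7}$$

Both terms on the right of (7) are needed. Section 4 gives laws with $\theta=0$ and $\Theta=(K-1)\Lambda$. It also gives laws with $\Lambda/\Theta\to0$ and $\Theta\sim2R\sqrt{(K-1)\theta}$.

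The proof rests on a property of Euclidean distance: after a mild damping, products of two distance features are again distance features, with a dimension-free norm bound (Lemma 1). Squaring removes the signs that cause cancellation, so the target already contains a component that cannot cancel.

To connect (7) with calibration, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$ under $Q$. Put $\sigma^2=\sum_j\lambda_j^2$ and $B=\sum_j\lambda_j^4/\sigma^4$. The spectral condition for the normal limit in Anonymous (2027) is $B\to0$.

**Corollary 1.** *Under Assumption 1, suppose that $Z$ takes $K$ values and $\sigma>0$. If $\theta=0$, then $\Theta/\sigma\le7K^2B^{1/4}$.*

For a fixed number of strata, the Gaussian regime therefore allows only a vanishing amount of normalized dependence to cancel.

### 3.2 The price of cancellation in high dimensions

Now let $p=q=d$. Assumption 2 requires bounded conditional covariance matrices and distances with fluctuations of constant order. It does not require independent coordinates. Assumption 3 requires the conditional means, total variances, and cross-covariance to be $s$-Hölder on $[0,1]^r$.

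Let $\mathcal P_K$ contain the laws satisfying Assumption 2 with at most $K\ge2$ strata. Let $\mathcal P_{s,r}$ contain those satisfying Assumptions 2 and 3.

**Theorem 2** (Smallest possible target)**.** *There are constants $\gamma_0,c,C>0$, depending only on the constants $M,s,r$ of the assumptions, with the following property. For $0<\gamma\le\gamma_0$, $K\ge2$, and all sufficiently large $d$,*
$$\frac{c\gamma^2}{Kd}\le\inf_{P\in\mathcal P_K:\ \Theta\ge\gamma}\theta\le\frac{C\gamma^2}{Kd}, \tag{8}$$
$$\frac{c\gamma^{2+r/(2s)}}{d}\le\inf_{P\in\mathcal P_{s,r}:\ \Theta\ge\gamma}\theta\le\frac{C\gamma^{2+r/(2s)}}{d}. \tag{9}$$
*The lower bound in (8) holds as soon as $d\ge CK/\gamma$.*

Without cancellation, $\theta$ is comparable to $\Theta$. For fixed $\gamma$, the most adverse arrangement of strata costs a factor of order $d$, and no more.

### 3.3 Power against pointwise alternatives

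Write $e_X=\widehat m_X-m_X$ and $e_Y=\widehat m_Y-m_Y$. Their $L^4$ norms are taken over a fresh $Z$, with the training sample fixed.

**Theorem 3** (Consistency without conditioning weights)**.** *Fix $\gamma>0$ and one of the classes $\mathcal P_K,\mathcal P_{s,r}$. Let $d\to\infty$, and consider any sequence of laws in that class with $\Theta\ge\gamma$. If*
$$n/d\to\infty,\qquad \|e_X\|_4+\|e_Y\|_4=o_P(d^{-1/4}), \tag{10}$$
*then $T_n\xrightarrow{P}\infty$. Conversely, for $\gamma\le1/8$, there is such a sequence in $\mathcal P_K$ for which $T_n=O_P(1)$ whenever $n\to\infty$ and $n=O(d)$, with the exact means used as fits.*

Suppose that the stratum probabilities are bounded below. Since $\mathbb E[\|r_X\|^2\mid Z]=O(\sqrt d)$, stratum averages have error $O_P(d^{1/4}/\sqrt m)$. For $m\asymp n$, condition (10) then reduces to $d=o(n)$. This is also the range in which Anonymous (2027, Corollary 2) obtains Gaussian calibration in the isotropic Gaussian model.

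### 3.4 An exact count of what can cancel

A *block* is a pair $(a(X),b(Y))$ of measurable functions, such as a pair of subvectors. It is *active* if $a(X)\perp\!\!\!\perp b(Y)\mid Z$ fails, however slightly.

**Theorem 4** (Capacity of $K$ strata)**.** *Let $X,Y$ have finite first moments, and let $Z$ take $K$ values. If $\theta=0$, then any family of active blocks that are mutually independent given $Z$ has at most $K-1$ members. This bound is attained for every law of $Z$ with $K$ atoms.*

For example, with binary $Z$, two conditionally independent active coordinate pairs force $\theta>0$, regardless of the remaining coordinates.

## 4 Extremal examples

### 4.1 Complete cancellation on a simplex

Let $I_1,I_2$ be independent and uniform on $\mathbb Z/K\mathbb Z$. Let $X,Y$ be the corresponding standard basis vectors of $\mathbb R^K$, and set $Z=I_1-I_2$. The law of $(X,Y)$ is the same under $P$ and $Q$, so $\theta=0$.

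Here $\langle r_X,r_X'\rangle=(\mathbf 1\{I_1=I_1'\}-1/K)/\sqrt2$. Given $Z$, the vector $Y$ is a fixed permutation of $X$. Hence $\Sigma_X(z)$, $\Sigma_Y(z)$, and $G_z$ each have $K-1$ nonzero singular values, all equal to $1/(\sqrt2K)$. This gives $\Theta=(K-1)\Lambda$.

### 4.2 The smallest signal on a hypercube

Given $Z=z$, let $(X_j,Y_j)$, $j\le d$, be independent pairs of uniform signs with $\mathbb E[X_jY_j\mid Z=z]=c_j(z)\in[-1,1]$. We call this the *sign model*.

**Proposition 1.** *The sign model satisfies Assumption 2. Let $u_1,\ldots,u_N$ be fixed orthonormal mean-zero functions of $Z$ with $2\sqrt\gamma\,|u_l|\le1$. If $c_1,c_2,\ldots$ cycles through $2\sqrt\gamma\,u_1,\ldots,2\sqrt\gamma\,u_N$, then, as $d\to\infty$,*
$$\Theta\to2\gamma,\qquad d\theta\to\gamma^2/N. \tag{11}$$

For $Z$ uniform on $K$ points, the real Fourier basis supplies $N=K-1$ such functions bounded by $\sqrt2$, so any $\gamma\le1/8$ is allowed. Since $R^2=d$, we obtain $\Theta\sim2R\sqrt{(K-1)\theta}$.

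## 5 Conclusions

A diffuse spectrum both calibrates KREDIT and limits cancellation in its target. When the conditioning variable has bounded complexity, cancellation can reduce a constant signal to order $1/d$, but no further. Conditioning weights may still improve power, particularly when $n=O(d)$, but they are unnecessary for consistency under (10).

Our results concern signal and power. Level control still requires null conditions such as those of Anonymous (2027). We also do not determine the smallest $d$ for which (9) holds.

## REPRODUCIBILITY STATEMENT

No result relies on numerical work. Appendices A–C contain all assumptions and proofs, and Appendix B.4 states the external tensor theorem that we use.

## A ASSUMPTIONS

**Assumption 1** (Moments)**.** The variable $Z$ takes values in a standard Borel space. For constants $R_X,R_Y>0$, almost surely $\mathbb E[\|X\|^2\mid Z]\le R_X^2$ and $\mathbb E[\|Y\|^2\mid Z]\le R_Y^2$.

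**Assumption 2** (Concentrated distances)**.** Let $p=q=d$, and fix $M\ge2$. For $V\in\{X,Y\}$ and any $z,z'$, draw $V,V'$ independently from the conditional laws at $z,z'$. With $\mu^V_{zz'}=\mathbb E\|V-V'\|^2$,
$$\mathbb E\|V\|^2\le Md,\qquad \operatorname{Cov}(V)\preceq MI_d,\qquad \operatorname{tr}\operatorname{Cov}(V)\ge d/M,$$
$$\mathbb E\Big(\|V-V'\|-\sqrt{\mu^V_{zz'}}\Big)^4\le M^4 .$$

This implies Assumption 1 with $R_X=R_Y=\sqrt{Md}$. For Gaussian conditional laws, the last condition follows from the second by concentration, after enlarging $M$.

**Assumption 3** (Smooth conditioning)**.** The variable $Z$ has an arbitrary law on $[0,1]^r$, and $0<s\le1$. Put $\Gamma_z=\operatorname{Cov}(X,Y\mid Z=z)$. For $V\in\{X,Y\}$, the maps
$$f^V_z=\mathbb E[V\mid Z=z]/\sqrt d,\qquad v^V_z=\operatorname{tr}\operatorname{Cov}(V\mid Z=z)/d,\qquad \Gamma_z/\sqrt d$$
are $s$-Hölder in $z$ with constant $M$. Matrices carry the Frobenius norm.

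Below, $c$ and $C$ are positive constants depending only on $M,s,r$.

## B PROOFS OF THE MAIN RESULTS

### B.1 Proofs of Theorem 1 and Corollary 1

**Lemma 1** (Squaring distance features)**.** *Let $k$ be the distance kernel in any dimension, with feature map $\phi$. For each $\rho>0$, there is a linear map $L$ with $\|L\|_{\rm op}\le1$ and*
$$L\phi(x)=\frac{\sqrt{2\rho}}{\|x\|+\rho}\,\phi(x)\otimes\phi(x)\qquad\text{for all }x. \tag{B.1}$$

*Proof.* Since $\phi(0)=0$, it suffices to consider nonzero points. Write $a=\|x\|$, $b=\|x'\|$, and $k=k(x,x')$. Then
$$k(a+b-k)=\tfrac14\{(a+b)^2-\|x-x'\|^2\}=\tfrac12\{ab+\langle x,x'\rangle\}.$$
Together with $(a+\rho)(b+\rho)-2\rho(a+b)=(a-\rho)(b-\rho)$, this gives
$$k-\frac{2\rho k^2}{(a+\rho)(b+\rho)}=\frac1{a+b}\left\{\frac{ab+\langle x,x'\rangle}{2}+\frac{a-\rho}{a+\rho}\cdot\frac{b-\rho}{b+\rho}\,k^2\right\}.$$
The kernel in braces is positive semidefinite, and so is $1/(a+b)=\int_0^\infty e^{-ta}e^{-tb}\,dt$. By the Schur product theorem, so is the left side. Hence (B.1) defines a contraction on finite linear combinations of features. Extend it by continuity. ∎

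*Step 1: remove the leading mean directions.* Let $\Pi_X$ project onto the orthogonal complement of a subspace attaining $\operatorname{tail}_J(m_X)$, and define $\Pi_Y$ likewise. Set
$$A_z=(\Pi_X\otimes\Pi_Y)G_z,\qquad S=\mathbb E[A_Z\otimes A_Z],\qquad h^2=\|S\|^2=\mathbb E\langle A_Z,A_{Z'}\rangle^2.$$
Cauchy–Schwarz gives
$$\|A_z\|_{\rm op}^2\le\|G_z\|_{\rm op}^2\le\|\Sigma_X(z)\|_{\rm op}\|\Sigma_Y(z)\|_{\rm op}.$$
As an operator, $G_z$ is the orthogonal sum of $A_z$, $(I-\Pi_X)G_z$, and $\Pi_XG_z(I-\Pi_Y)$. The last two have rank at most $J$, so
$$\Theta\le4\operatorname{tr}S+2J\Lambda. \tag{B.2}$$
The $K$ largest eigenvalues of $S$ sum to at most $\sqrt Kh$. The others sum to $\operatorname{tail}_K(A)\le\eta_K$. Therefore
$$\operatorname{tr}S\le\sqrt Kh+\eta_K. \tag{B.3}$$

*Step 2: construct a nonnegative witness.* Define the following functions of $(X,Y)$ alone:
$$W=\frac{4R^2}{(\|X\|+R_X)(\|Y\|+R_Y)},\qquad F=W\langle S,w\otimes w\rangle=W\,\mathbb E_{Z'}\langle A_{Z'},w\rangle^2 .$$
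We have $W\le4$. Assumption 1 and Cauchy–Schwarz give $\mathbb E_P[1/W\mid Z]\le1$.

Apply Lemma 1 with $\rho=R_X$ and with $\rho=R_Y$. Tensoring the two maps and reordering factors gives a contraction $\mathcal L$ with $\mathcal Lw=W\,w\otimes w/(2R)$. Thus $F=2R\langle S,\mathcal Lw\rangle$, and (2) yields
$$\mathbb E_PF-\mathbb E_QF\le2Rh\|\mathbb EG_Z\|=Rh\sqrt\theta. \tag{B.4}$$

*Step 3: bound the witness under $Q$.* Write $g_X=\Pi_Xm_X(Z)$, $g_Y=\Pi_Ym_Y(Z)$, and $\beta=R\sqrt{\Lambda\varepsilon_J}$. Then
$$\langle A_{Z'},w\rangle=\langle A_{Z'},(g_X+r_X)\otimes(g_Y+r_Y)\rangle.$$
Under $Q$, the four terms of this expansion are orthogonal in $L^2$ given $Z,Z'$. The term containing $r_X\otimes r_Y$ has second moment at most $(\Lambda/4)\operatorname{tr}S$. The other three have total second moment at most
$$\mathbb E\|A_{Z'}\|_{\rm op}^2\cdot\mathbb E\Big[\|g_X\|^2\big(\|g_Y\|^2+\|\Sigma_Y(Z)\|_{\rm op}\big)+\|\Sigma_X(Z)\|_{\rm op}\|g_Y\|^2\Big]\le\frac{\beta^2}{4}. \tag{B.5}$$
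For the last inequality, use $\|m_Y(Z)\|^2+\operatorname{tr}\Sigma_Y(Z)=\mathbb E[\|Y\|\mid Z]\le R_Y$ and its analogue for $X$. These bound the second expectation by $R_Y\mathbb E\|g_X\|^2+R_X\mathbb E\|g_Y\|^2=R^2\varepsilon_J$. Since $W\le4$,
$$\mathbb E_QF\le\Lambda\operatorname{tr}S+\beta^2. \tag{B.6}$$

*Step 4: bound the witness under $P$.* For an integrable scalar $\xi$, Cauchy–Schwarz and $\mathbb E_P[1/W\mid Z]\le1$ give $\mathbb E_P[W\xi^2\mid Z]\ge(\mathbb E_P[\xi\mid Z])^2$. Also, $\mathbb E_P[w\mid Z]=G_Z+m_X(Z)\otimes m_Y(Z)$. Hence
$$\mathbb E_PF\ge\mathbb E\big(\langle A_{Z'},A_Z\rangle+\langle A_{Z'},g_X\otimes g_Y\rangle\big)^2\ge h^2-\beta h, \tag{B.7}$$
because the second summand has $L^2$ norm at most $\beta/2$ by (B.5).

*Step 5: combine.* Equations (B.3), (B.4), (B.6), and (B.7) give
$$h^2\le\big(R\sqrt\theta+\beta+\sqrt K\Lambda\big)h+\Lambda\eta_K+\beta^2 .$$
It follows that $h\le R\sqrt\theta+2\beta+\sqrt K\Lambda+\sqrt{\Lambda\eta_K}$. Insert this into (B.3) and (B.2), and use $\sqrt{K\Lambda\eta_K}\le K\Lambda/4+\eta_K$. This proves (6). Taking $J=K$ gives (7). ∎

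For Corollary 1, the nonzero $\lambda_j$ are the nonzero eigenvalues of $4\sum_z\pi_z\Sigma_X(z)\otimes\Sigma_Y(z)$, where $\pi_z=\Pr(Z=z)$. Each summand is positive semidefinite, so each has operator norm at most $\lambda_1$. Thus $\Lambda\le K\lambda_1\le K\sigma B^{1/4}$, and (7) applies. ∎

### B.2 Proof of Theorem 2

*Lower bounds.* We have $R^2=Md$, and Lemma 2 in Appendix C gives $\Lambda\le C/d$. For $P\in\mathcal P_K$ with $\Theta\ge\gamma$, (7) becomes
$$\gamma\le CK/d+C\sqrt{Kd\theta}.$$
This proves the lower bound in (8) once the first term is at most $\gamma/2$.

For $P\in\mathcal P_{s,r}$, cover $[0,1]^r$ by at most $K$ cubes of diameter at most $CK^{-1/r}$. The values of $G$ at their centers span a space of dimension at most $K$. The same construction applies to the means, so Lemma 2 gives
$$\eta_K\le C(K^{-2s/r}+d^{-1/2}),\qquad \varepsilon_J\le C(J^{-2s/r}+d^{-1}).$$
Take $J=\lceil\sqrt d\rceil$ in (6). For fixed $K$, uniformly over the class,
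$$\gamma\le CK^{-2s/r}+C\sqrt{Kd\theta}+o(1).$$
Choose $K\asymp\gamma^{-r/(2s)}$ so that the first term is at most $\gamma/4$. The lower bound in (9) follows.

*Upper bounds.* Proposition 1 with the Fourier basis proves the upper bound in (8).

For (9), let $Z$ be uniform on $[0,1]^r$. Fix a smooth function $b$ compactly supported in $(0,1)^r$, with $\int b=0$ and $\int b^2=1$. Let $\ell$ be a power of two, let $N=\ell^r$, and let $(s_{li})$ be an $N\times N$ Hadamard matrix. Define
$$u_l(z)=\sum_{i\in\{0,\ldots,\ell-1\}^r}s_{li}\,b(\ell z-i).$$
These functions are orthonormal, have mean zero, and are bounded by $\|b\|_\infty$. Their $s$-Hölder constants are at most $C\ell^s$. For small $\gamma_0$, take the largest such $\ell$ with $2C\sqrt\gamma\,\ell^s\le1$, so that $N\asymp\gamma^{-r/(2s)}$.

In the sign model, $f^V_z=0$, $v^V_z=1$, and $\Gamma_z=\operatorname{diag}(c_j(z))$. Assumption 3 therefore holds, and (11) completes the proof. ∎

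### B.3 Proof of Theorem 3

Condition on the training sample. Put $\widehat t=(r_X-e_X(Z))\otimes(r_Y-e_Y(Z))$, so that $\widehat H=4\langle\widehat t,\widehat t'\rangle$. Write $\vartheta=\mathbb E\widehat H$ and $\tau=\|\widehat H\|_2$.

Theorem 2 shows that $d\theta$ is bounded away from zero. Moreover, $\mathbb E\widehat t=\mathbb EG_Z+\mathbb E[e_X\otimes e_Y]$, and the last term has norm $o_P(d^{-1/2})$. Hence $\vartheta/\theta\xrightarrow{P}1$.

Next, $\|r_X\|_4\le2(Md)^{1/4}$. By (10), the fitted version of $d_X$ differs from $d_X$ in $L^4$ by at most
$$4\|r_X\|_4\|e_X\|_4+2\|e_X\|_4^2=o_P(1).$$
The same holds for $Y$. Lemma 2 and Hölder's inequality give $\tau=O_P(1)$.

Since $\|\mathbb E[\widehat t\otimes\widehat t]\|=\tau/4$ and $\|\mathbb E\widehat t\|^2=\vartheta/4$, the first projection satisfies $\mathbb E(4\langle\widehat t,\mathbb E\widehat t\rangle)^2\le\tau\vartheta$. Let $\widehat U_n$ and $\widehat\sigma_n^2$ be the averages of $\widehat H_{ij}$ and $\widehat H_{ij}^2$ over pairs. The variance formula for U-statistics gives
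$$\operatorname{Var}(\widehat U_n)\le\frac{4\tau\vartheta}{n}+\frac{2\tau^2}{n(n-1)},\qquad \mathbb E\widehat\sigma_n^2=\tau^2. \tag{B.8}$$
As $n\theta\to\infty$, we obtain $\widehat U_n/\theta\xrightarrow{P}1$ and $\widehat\sigma_n=O_P(1)$. Thus $T_n=\binom n2^{1/2}\widehat U_n/\widehat\sigma_n\xrightarrow{P}\infty$.

For the converse, use the $K$-stratum model of Section 4.2 with exact means. Then $\theta=O(1/d)=O(1/n)$, so (B.8) gives $\widehat U_n=O_P(1/n)$. For the denominator,
$$\widehat\sigma_n\ge\binom n2^{-1}\sum_{i<j}|H_{ij}|=\mathbb E|H|+O_P(n^{-1/2}),$$
and $\mathbb E|H|\ge\mathbb E[H\mathbf 1\{Z=Z'\}]=\Theta/K$. Hence $T_n=O_P(1)$. ∎

### B.4 Proof of Theorem 4

A finite multiset of nonzero vectors *splits* if it can be divided into two nonempty parts whose spans intersect only at zero. Repeated splitting produces nonsplitting *components* whose spans form a direct sum.

**Splitting theorem** (Lovitz & Petrov, 2023)**.** *Let $E=\{x_{a1}\otimes\cdots\otimes x_{aN}\}_a$ be a finite nonempty multiset of nonzero product tensors that does not split. With $n_j(E)=\dim\operatorname{span}\{x_{aj}\}_a$,*
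$$\dim\operatorname{span}E\ge1+\sum_{j=1}^N\{n_j(E)-1\}. \tag{B.9}$$

*Step 1: reduce to binary variables.* By the Fourier representation of distance (Székely et al., 2007, Lemma 1), $\theta$ is a squared $L^2$ distance, with positive weight, between the characteristic functions of $(X,Y)$ under $P$ and $Q$. So these two laws agree when $\theta=0$.

Suppose that there are $N$ active blocks. Replace each by a pair of indicators that are dependent in some stratum. Let $P_{jz}\in\mathbb R^4$ be the conditional law of pair $j$, and let $Q_{jz}$ be the product of its marginals. Then
$$\sum_z\pi_z\bigotimes_{j=1}^NP_{jz}=\sum_z\pi_z\bigotimes_{j=1}^NQ_{jz}, \tag{B.10}$$
and for each $j$, some $P_{jz}$ is not a product law. We show that these properties force $N\le K-1$, by induction on $N$, simultaneously for all $K$. The case $N=0$ is trivial. We use repeatedly that two distinct probability vectors are linearly independent.

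*Step 2: a rank bound.* We claim that every proper subset $I$ of the blocks satisfies
$$\dim\operatorname{span}\Big\{\bigotimes_{j\in I}P_{jz}\Big\}_z\ge|I|+1. \tag{B.11}$$
This is clear for empty $I$. Otherwise, divide these $K$ tensors into components, say $\kappa$ of them. Let $I_0\subseteq I$ contain the blocks $j$ for which $P_{jz}$ is constant on every component. By (B.9), the dimension is at least $\kappa+|I\setminus I_0|$.

Marginalize (B.10) onto $I_0$ and merge the strata within each component. This gives an identity of the same form with $\kappa$ strata. The induction hypothesis yields $|I_0|\le\kappa-1$, which proves (B.11).

*Step 3: count costs.* Now divide all $2K$ tensors in (B.10) into components $E$. Since their spans form a direct sum, (B.10) holds separately on each component. In particular, each component has equal positive weight from the two sides, and $\dim\operatorname{span}E\le|E|-1$.

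Define the *cost* of block $j$ as $\sum_E\{n_j(E)-1\}$. By (B.9), the total cost is at most $\sum_E(|E|-2)\le2K-2$. If every block has cost at least two, then $N\le K-1$.

No block has cost zero. Indeed, if the $j$th factor is constant on a component, it is a product law there, because the component contains a tensor from the right side.

*Step 4: a block of cost one.* Suppose that block $j$ has cost one. Its factor is constant on every component except one, $E_*$, where its values lie on an affine line. Let $\mathcal A$ and $\mathcal B$ index the tensors of $E_*$ from the left and right sides. Every nonproduct $P_{jz}$ has $z\in\mathcal A$.

Let $\mathcal M$ be the linear map sending a law to its pair of marginals. Since $\mathcal M(P_{jz})=\mathcal M(Q_{jz})$, the $\pi$-weighted distributions of these marginals agree on the two sides. Each component other than $E_*$ contributes equally to both. Hence, with $\delta$ denoting a point mass,
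$$\sum_{z\in\mathcal A}\pi_z\delta_{\mathcal M(P_{jz})}=\sum_{z\in\mathcal B}\pi_z\delta_{\mathcal M(Q_{jz})}.$$
If $\mathcal M$ were injective on the line, every $P_{jz}$ with $z\in\mathcal A$ would equal some $Q_{jz'}$. This contradicts activity, so $\mathcal M$ is constant on the line.

Consequently, the $Q_{jz}$ with $z\in\mathcal B$ all equal one product law $q$. For $z\in\mathcal A$, write $P_{jz}=q+c_zv$, where $v\ne0$ has total mass zero and the $c_z$ are not all zero. Choose a linear functional that is zero at $q$ and one at $v$. Applying it to the $j$th factor of the identity on $E_*$ gives
$$\sum_{z\in\mathcal A}\pi_zc_z\bigotimes_{i\ne j}P_{iz}=0 .$$
So the $K$ tensors $\bigotimes_{i\ne j}P_{iz}$ span at most $K-1$ dimensions. By (B.11), they span at least $N$. This completes the induction.

*Step 5: sharpness.* Use the sign model with $d=K-1$ and
$$c_j(z)=\mathbf 1\{z=j\}-\frac{\pi_j}{\pi_j+\cdots+\pi_K}\mathbf 1\{z\ge j\}.$$
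These are nonzero martingale differences for the filtration generated successively by $\mathbf 1\{Z=1\},\mathbf 1\{Z=2\},\ldots$. Every coordinate pair is thus active, while $\mathbb E\prod_{j\in I}c_j(Z)=0$ for every nonempty $I$. Equation (C.3) below gives $\theta=0$. ∎

## C REMAINING TECHNICAL DETAILS

### C.1 Consequences of distance concentration

**Lemma 2.** *Under Assumption 2, $\|d_X\|_4\le C$ and $\|\Sigma_X(z)\|_{\rm op}\le C/\sqrt d$. If Assumption 3 also holds, then, with $\delta=\|z-z'\|^s$,*
$$\|G_z-G_{z'}\|^2\le C(\delta^2+d^{-1/2}),\qquad \|m_X(z)-m_X(z')\|^2\le C(\sqrt d\,\delta^2+d^{-1/2}).$$
*The same bounds hold for $Y$.*

*Proof.* Condition on $Z=z$ and $Z'=z'$. Write $D=\|X-X'\|$ and $\mu=\mu^X_{zz'}\ge2d/M$. The variable $d_X$ is obtained by centering $D$ in each argument. This operation annihilates constants, is a contraction on $L^2$, and has norm at most four on $L^4$. Thus $\|d_X\|_4\le4M$.

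Apply the same centering to the identity
$$D=\sqrt\mu+\frac{D^2-\mu}{2\sqrt\mu}-\frac{(D-\sqrt\mu)^2}{2\sqrt\mu}.$$
We obtain
$$d_X=-\frac{\langle X-\mathbb EX,X'-\mathbb EX'\rangle}{\sqrt\mu}+\zeta,\qquad \|\zeta\|_2\le\frac C{\sqrt d}. \tag{C.1}$$
The identity also gives $\mathbb ED=\sqrt\mu+O(d^{-1/2})$.

For $z=z'$, the integral operator with kernel $-d_X/2$ has the same nonzero eigenvalues as $\Sigma_X(z)$. Hence $\|\Sigma_X(z)\|_{\rm op}\le M/(2\sqrt\mu)+\|\zeta\|_2/2\le C/\sqrt d$.

Multiplying (C.1) by its analogue for $Y$ and taking expectations gives
$$4\langle G_z,G_{z'}\rangle=\frac{\langle\Gamma_z,\Gamma_{z'}\rangle}{\sqrt{\mu^X_{zz'}\mu^Y_{zz'}}}+O(d^{-1/2}). \tag{C.2}$$
We have $v^V_z\in[1/M,M]$ and $\|\Gamma_z\|\le M\sqrt d$. Under Assumption 3,
$$\mu^V_{zz'}/d=v^V_z+v^V_{z'}+\|f^V_z-f^V_{z'}\|^2=2\sqrt{v^V_zv^V_{z'}}+O(\delta^2).$$
Put $\widetilde\Gamma_z=(4v^X_zv^Y_z)^{-1/4}\Gamma_z/\sqrt d$, which is $s$-Hölder with constant $C$. Then (C.2) reads
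$$4\langle G_z,G_{z'}\rangle=\langle\widetilde\Gamma_z,\widetilde\Gamma_{z'}\rangle+O(\delta^2+d^{-1/2}).$$
Expanding $\|G_z-G_{z'}\|^2$ proves the first smoothness bound.

Finally, write $\bar D_{zz'}=\mathbb ED$. The definition of $k_X$ gives
$$\|m_X(z)-m_X(z')\|^2=\bar D_{zz'}-\tfrac12(\bar D_{zz}+\bar D_{z'z'}).$$
Here $\bar D_{zz'}=\sqrt{2d}\,(v^X_zv^X_{z'})^{1/4}+O(\sqrt d\,\delta^2+d^{-1/2})$. The arithmetic–geometric mean inequality proves the second bound. ∎

### C.2 Proof of Proposition 1

Both conditional marginals are uniform on $\{\pm1\}^d$. Thus $\mu^X_{zz'}=2d$, and
$$\big|\|X-X'\|-\sqrt{2d}\big|\le\sqrt{2/d}\,|\langle X,X'\rangle|.$$
The right side has fourth moment at most $12$, so Assumption 2 holds.

Let $u=\langle x,x'\rangle/d$ and $\chi_I(x)=\prod_{j\in I}x_j$. On the hypercube, $k_X$ is a positive semidefinite function of $u$. It therefore has an expansion $\sum_I\kappa_{|I|}\chi_I(x)\chi_I(x')$ with nonnegative coefficients. Write $c_I=\prod_{j\in I}c_j$. Since $\mathbb E[\chi_I(X)\chi_{I'}(Y)\mid Z]=\mathbf 1\{I=I'\}c_I(Z)$,
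$$\theta=4\sum_{I\ne\emptyset}\kappa_{|I|}^2(\mathbb Ec_I)^2,\qquad \Theta=4\sum_{I\ne\emptyset}\kappa_{|I|}^2\,\mathbb Ec_I^2. \tag{C.3}$$

Uniformly for $|u|\le1$,
$$k_X=\sqrt d-\sqrt{d/2}\,\sqrt{1-u}=\text{constant}+\sqrt{d/2}\,\{u/2+u^2/8+O(|u|^3)\}.$$
Under the uniform law, the remainder has $L^2$ norm $O(1/d)$. Parseval's identity gives
$$\kappa_1^2\sim\frac1{8d},\qquad \kappa_2^2\sim\frac1{32d^3},\qquad \sum_{|I|\ge3}\kappa_{|I|}^2=O(d^{-2}).$$
Since $|c_j|\le1$ and $\mathbb Ec_j=0$, (C.3) becomes
$$\Theta=\frac1{2d}\sum_j\mathbb Ec_j^2+o(1),\qquad d\theta=\frac1{8d^2}\sum_{j<l}(\mathbb Ec_jc_l)^2+o(1).$$
Finally, $\mathbb Ec_jc_l$ equals $4\gamma$ when $j\equiv l\pmod N$ and is zero otherwise. There are $(1+o(1))d^2/(2N)$ such pairs with $j<l$, which proves (11). ∎
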